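# Nearly Tight Bounds on What-if Calls for Physical Database Design with Bounded-Width Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A physical design tool learns what a set of indexes is worth by asking the query optimizer, and these what-if calls dominate its running time. We determine, up to logarithmic factors, how many calls are needed to choose a near-optimal set of $k$ out of $m$ candidate structures for $N$ queries. We assume that adding structures never raises a query's cost and that a plan uses at most $d\le k$ of them. Index interactions and cost skew are otherwise arbitrary.

For fixed $d$ and $\epsilon$, we show that $2N+O(k(m/k)^d\log^4 m)$ calls suffice to obtain a $1-\epsilon$ fraction of the best possible improvement with probability $1-\epsilon$. Conversely, if $k\le m/2$ and $N$ exceeds a constant multiple of $k$, then obtaining any constant fraction takes $\Omega(N+k(m/k)^d)$ calls. If each query also has a bounded number of access-path requests, then $2N+O(m\log^2m)$ calls suffice for an additive error of $\epsilon$ times the original workload cost. These bounds count optimizer calls. Choosing a design from the collected costs remains NP-hard.

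## 1 Introduction

The indexes and views present in a database largely determine how fast its workload runs. Design tools choose them through a *what-if* interface, which reports the estimated cost of one query under one hypothetical configuration. Each report requires a run of the optimizer, so a tool can afford only a tiny fraction of all query/configuration pairs.

König and Nabar [13] asked how few calls suffice to pick the best of a given list of configurations with a prescribed probability. Their primitive samples the workload and relies on a normal approximation. To guard against skew, they bracket the cost of each query between its costs in a base configuration and in one containing every useful structure. They leave the search over configurations to the surrounding tool, and with it any guarantee on the final design.

We study the end-to-end question: *how many calls does it take to find a design that is nearly as good as the best one within the budget?*

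There are two obstacles. The first is skew, since a handful of queries may account for all of the attainable improvement. The second is interaction [18]. Two indexes may be useless separately and valuable together, as when they supply the sort orders for a merge join. Moreover, a plan that matters may be hidden behind equally cheap plans whose indexes we cannot afford. Without an assumption that rules out such complementarity, the only general guarantee we know of comes from evaluating each query on every set of structures that a plan could use [8, 12]. That takes on the order of $Nm^d$ calls.

Our approach starts from the two extreme configurations of [13] and fills the range between them with random configurations of geometrically decreasing density. The sparsest of these are included in the final design. They use little of the budget, and once they are present most plans no longer need to be discovered.

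### 1.1 Our Contributions

We assume that costs are monotone and that plans use at most $d$ candidate structures. The statements below are for a budget of $k\ge d$ structures and for fixed $d$ and $\epsilon$. Both upper bounds extend to storage budgets when each structure is small relative to the budget.

- We give a randomized algorithm that obtains a $1-\epsilon$ fraction of the optimal improvement. It makes two calls per query and $O(k(m/k)^d\log^4m)$ further calls, and it needs only the costs that the optimizer returns (Theorem 1).
- Suppose each query's cost is composed from a bounded number of access-path costs, as in [10, 15]. Then $O(m\log^2 m)$ further calls suffice for an additive guarantee. The algorithm is not told the composition (Theorem 2).
- For $k\le m/2$ and $N$ at least a constant multiple of $k$, both bounds are optimal up to logarithmic factors, even if the optimizer also returns its plan (Theorem 3).
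- For $k\le m/2$, a tool that evaluates only configurations within the budget needs $\Omega(N(m/k)^d)$ calls (Theorem 3). Hence no search that merely compares feasible candidates can match our bounds.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 develops the sampling techniques, which Section 5 combines into the main algorithm. Section 6 treats bounded numbers of access-path requests. Section 7 proves the lower bounds.

## 2 Related Work

Deriving the cost of a configuration from its small *atomic* subsets goes back to Finkelstein et al. [12] and Chaudhuri and Narasayya [8]. INUM [15] caches plan templates, and CoPhy [10] solves an integer program over such a cache. Workload compression [7] and sampling [13] reduce the number of queries evaluated. We also finish with an explicit optimization problem. Our contribution is to bound how much of that problem must be obtained from the optimizer.

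Recent work on budget-aware tuning skips calls by using bounds derived from monotonicity and submodularity [20]. Its authors report that, on their workloads, monotonicity holds with probability 0.95–0.99 and submodularity with probability 0.75–0.89. For sums of submodular functions there are sparsifiers [3, 17] and mini-batch greedy algorithms [19]. The worst-case guarantee of [19] is a ratio of $1-1/e-\epsilon$, after $O(Nm)$ preprocessing calls. These results do not cover complementary indexes.

The closest predecessor of Theorem 1 is the coverage sketch of Bateni, Esfandiari and Mirrokni [4], which essentially corresponds to $d=1$ with 0/1 benefits. They sample the elements to be covered, cap their degrees, and stop when a size limit is reached. We borrow that stopping rule and the idea of giving up a small part of the budget. For $d\ge2$ a plan may be only partly present in a configuration, and the main new problem is to find the missing parts cheaply.

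Several of our tools come from elsewhere. Lemma 2 is an encoding argument of the kind used by Lovett, Wu and Zhang [14] and by Park and Pham [16], from whom we take the word *fragment*. It is also related to the Clarkson–Shor technique [9]. Angluin and Chen [2] learn hidden hypergraphs by extending parts of edges with random sets and isolating edges by binary search. They recover every edge, which would be too expensive here. Section 6 uses representatives and distinguishing contexts in the manner of Angluin's automaton learner [1].

Finally, choosing a design is hard even when all costs are known [6]. The case $d=1$ contains maximum coverage, which is NP-hard to approximate beyond $1-1/e$ [11]. A near-optimality guarantee must therefore count optimizer calls separately from other computation.

## 3 Problem Statement

### 3.1 Notation

Let $\mathcal{WL}$ be a workload of $N$ queries and $V$ a set of $m\ge2$ candidate structures. A configuration is a set $C\subseteq V$, which is added to a fixed base configuration. One *call* returns $Cost(q,C)$ for one query $q$ and any $C\subseteq V$. As in [13], all calls are charged equally. The *benefit* of $C$ is

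$$f_q(C)=Cost(q,\emptyset)-Cost(q,C),\qquad F(C)=\sum_{q\in\mathcal{WL}}f_q(C).$$

A set function $f$ has *width $d$* if it is nondecreasing and every $C$ has a subset $P$ with $|P|\le d$ and $f(P)=f(C)$. We call $P$ a *witness* of $C$.

We assume throughout that each $f_q$ has width $d$, for a known $d\le m$. This holds whenever the optimizer returns the cheapest available plan and each plan uses at most $d$ structures of $V$. Maintenance costs of updates are not part of $F$.

We write $V(p)$ for a random subset of $V$ that contains each structure independently with probability $p$.

### 3.2 The Design Selection Problem

Each structure has a known size $\sigma(i)>0$. A configuration is *feasible* if its total size $\sigma(C)$ is at most a budget $S\le\sigma(V)$. Let $k$ be the largest number of structures in a feasible configuration, and put

$$D=\sigma(V)/S,\qquad OPT=\max_{C\text{ feasible}}F(C).$$

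There are at most $(m+1)^k$ feasible configurations. Given $\epsilon\in(0,1/8]$, we consider two kinds of budget.

- A **cardinality budget** has unit sizes and $S=k\ge d$. Here $D=m/k$.
- A **storage budget** has arbitrary sizes, each at most $\epsilon S/(4d)$.

In both cases every size is at most $S/d$.

**Problem Formulation:** *Given $\mathcal{WL}$, $V$ and a budget, find with high probability a feasible configuration whose benefit is close to $OPT$, using as few calls as possible.*

## 4 Sampling Techniques

We first sample queries, which reduces the problem to Boolean functions (Section 4.1). We then sample configurations to explore those functions (Section 4.2).

### 4.1 Sampling Queries

We begin by obtaining $Cost(q,\emptyset)$ and $Cost(q,V)$ for every query. These $2N$ calls are the only ones whose number depends on $N$. If $F(V)=0$, every design is optimal, so assume $F(V)>0$.

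To draw a *test*, choose $q$ with probability $f_q(V)/F(V)$ and then choose $u$ uniformly from $(0,f_q(V)]$. A configuration $C$ *passes* the test if $f_q(C)\ge u$. Checking this takes one call. The indicator of passing has width $d$, the set $V$ always passes, and

$$Pr(C\text{ passes})=F(C)/F(V).\tag{1}$$

For the rest of this section, fix a test.

**Shrinking a configuration:** Suppose $X\cup R$ passes. The procedure $\mathrm{Shrink}(X,R)$ finds an inclusion-minimal $Y\subseteq R$ such that $X\cup Y$ passes. It orders $R$ and starts with $Y=\emptyset$. While $X\cup Y$ fails, it uses binary search to find the shortest prefix of $R$ whose addition makes $X\cup Y$ pass. It moves the last element of that prefix to $Y$ and replaces $R$ by the rest of the prefix.

Removing any element from the final $Y$ leaves, together with $X$, a subset of a configuration that fails. So $Y$ is minimal. It therefore lies in every witness of $X\cup Y$, which gives $|Y|\le d$. The procedure makes $O(d\log m)$ calls.

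### 4.2 Sampling Configurations

Let $\theta(p)$ be the probability that $V(p)$ passes.

**Lemma 1.** *If $0<p\le p'\le1$, then $\theta(p')/p'^{\,d}\le\theta(p)/p^d$.*

*Proof.* Obtain $V(p)$ from $V(p')$ by keeping each element with probability $p/p'$. A witness of $V(p')$ survives with probability at least $(p/p')^d$. ∎

A *fragment* of a configuration $W$ is an inclusion-minimal set $Z$ such that $W\cup Z$ passes. It is disjoint from $W$ and has at most $d$ elements. Once $W$ is built, its fragments describe all remaining ways to pass the test. A random $W$ has few of them.

**Lemma 2.** *If $W=V(p)$, then*

$$E\sum_{Z\text{ fragment of }W}p^{|Z|}\ \le\ 2^d\,\theta(p).$$

*Proof.* For a set $W$ and a fragment $Z$ of it, let $U=W\cup Z$. Then

$$Pr(V(p)=W)\,p^{|Z|}=Pr(V(p)=U)\,(1-p)^{|Z|}\le Pr(V(p)=U).$$

Fix one witness for each passing set $U$. By minimality, $Z$ is a subset of that witness, and $W=U\setminus Z$. So each passing $U$ arises from at most $2^d$ pairs $(W,Z)$. Summing over $U$ proves the claim. ∎

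We need not list every fragment. It is enough to find one inside the unknown witness that the optimal design uses. The next procedure does this, and it becomes cheaper when part of the witness is already known.

**Refining a set:** Let $|Z|\le d$ and $r=p/(8d)$. The procedure $\mathrm{Refine}(Z,W,p)$ performs $\lceil4r^{|Z|-d}\rceil$ independent trials. Each trial draws $R=V(r)$. If $W\cup Z\cup R$ passes, the trial computes $Y=\mathrm{Shrink}(W\cup Z,R)$ and outputs $\mathrm{Shrink}(W,Z\cup Y)$. Every output is a fragment of $W$.

**Lemma 3.** *Let $P$ be a passing set with $|P|\le d$, and let $Z\subseteq P$. With probability at least $1/2$ over $W=V(p)$ and the trials, $\mathrm{Refine}(Z,W,p)$ outputs a subset of $P$.*

*Proof.* Consider one trial. Put $Q=P\setminus Z$, $R'=R\setminus Q$ and $U=W\cup R'$. As a function of $U$, choose a minimal $Y^*\subseteq Q$ such that $Z\cup U\cup Y^*$ passes. Such a set exists because $P$ passes. Call $(W,R')$ *good* if $Z\cup W\cup Y^*$ also passes.

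Condition on $U$ and fix a witness of $Z\cup U\cup Y^*$. Each element of $U$ lies outside $W$ with conditional probability at most

$$\frac{(1-p)r}{p+(1-p)r}\le\frac rp .$$

The pair is good if every witness element that belongs to $U$ lies in $W$. It therefore fails to be good with probability at most $dr/p=1/8$. By Markov's inequality, with probability at least $3/4$ the set $W$ satisfies $Pr(\text{good}\mid W)\ge1/2$. Fix such a $W$.

Suppose that $(W,R')$ is good and $R\cap Q=Y^*$. Then $W\cup Z\cup R=Z\cup U\cup Y^*$ passes, so the trial computes a set $Y$. If $Y$ omitted some $y\in Y^*$, then $W\cup Z\cup Y$ would lie in $Z\cup U\cup(Y^*\setminus\{y\})$, which fails. Hence $Y\supseteq Y^*$. Goodness and the minimality of $Y$ now give $Y=Y^*$. The output is thus a subset of $Z\cup Y^*\subseteq P$.

The set $R\cap Q$ is independent of $(W,R')$. Since $r\le1/2$, it equals any given subset of $Q$ with probability at least $r^{|Q|}\ge r^{d-|Z|}$. So each trial succeeds with probability at least $r^{d-|Z|}/2$, and all trials fail with probability at most $e^{-2}$. Finally, $\frac34(1-e^{-2})>\frac12$. ∎

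## 5 Progressive Exploration

Running Refine directly from $Z=\emptyset$ at a low density $p$ takes about $p^{-d}$ calls for every test. This is too much when $F(V)$ is far larger than $OPT$, because many tests are then needed and most are irrelevant to the optimum. We therefore lower the density gradually. The work spent on a test then becomes proportional to the chance that a small random configuration passes it.

### 5.1 Exploring One Test

Set $t=\lceil\log_2(2/\epsilon^2)\rceil$. Let $p=2^{-L}$ be the largest power of two with

$$p\le\frac{\epsilon^2}{4dtD}.\tag{2}$$

Put $p_\ell=2^{-\ell}$. Let $t_L=t$, and let $t_\ell=t+\lceil\log_2L\rceil$ for $\ell<L$. For each $1\le\ell\le L$, draw sets $W_{\ell,1},\dots,W_{\ell,t_\ell}$ distributed as $V(p_\ell)$, all independently. These sets are shared by all tests. The final design will contain

$$W=W_{L,1}\cup\dots\cup W_{L,t}.$$

```
// Input:  a test, and the sets W[l,j]
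// Output: a family of sets Z, each such that W ∪ Z passes
Family[0] := {∅}
for l = 1, ..., L do
    Family[l] := the set of all outputs of Refine(Z, W[l,j], p_l),
                 over Z in Family[l-1] and j = 1, ..., t_l
end for
return Family[L]
```
Algorithm 1: Exploring one test

**Lemma 4.** *Fix a test and a configuration $C$ that passes it. Algorithm 1 has the following properties.*

1. *For each returned set $Z$, the configuration $W\cup Z$ passes.*
2. *With probability at least $1-\epsilon^2$, some returned set is contained in $C$.*
3. *The expected number of calls is at most $K\theta(p)$, where, for an absolute constant $c$,*
$$K=c\,(32d/p)^d\,dL\,(t+\lceil\log_2L\rceil)^2\log m.$$

*Proof.* Write $\mathcal Z_\ell$ for the family at level $\ell$. For $\ell\ge1$, each of its members is a fragment of some $W_{\ell,j}$. This gives property 1.

Let $P$ be a witness of $C$. The family $\mathcal Z_0$ contains a subset of $P$. Suppose $\mathcal Z_{\ell-1}$ does too. The sets and trials of level $\ell$ are independent of the earlier levels, so by Lemma 3, $\mathcal Z_\ell$ contains a subset of $P$ except with probability $2^{-t_\ell}$. Since $\sum_{\ell=1}^L2^{-t_\ell}\le2^{1-t}\le\epsilon^2$, property 2 follows.

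The number of trials at level $\ell$ is at most

$$5t_\ell\sum_{Z\in\mathcal Z_{\ell-1}}\left(\frac{16d}{p_{\ell-1}}\right)^{d-|Z|}\le\ 5t_\ell\,(16d)^d\,p_{\ell-1}^{-d}\sum_{Z\in\mathcal Z_{\ell-1}}p_{\ell-1}^{|Z|}.$$

By Lemma 2, the last sum has expectation at most $t_{\ell-1}2^d\theta(p_{\ell-1})$. This also holds for $\ell=1$, where the sum and $\theta(p_0)$ both equal 1. By Lemma 1, $p_{\ell-1}^{-d}\theta(p_{\ell-1})\le p^{-d}\theta(p)$. Each trial makes $O(d\log m)$ calls, and summing over the levels gives property 3. ∎

### 5.2 Making Room in the Budget

We need two facts about sparse random configurations. They fit next to a near-optimal design, and their expected benefit is not much larger than $OPT$.

**Lemma 5.** *Under either kind of budget:*

1. *There is a feasible $O$ with $F(O)\ge(1-\epsilon)OPT$ such that $O\cup W$ is feasible with probability at least $1-\epsilon$.*
2. *$E\,F(V(p))\le e^2d!\cdot OPT$ and $F(V)\le m^d\cdot OPT$.*

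*Proof.* Let $w=\epsilon S/(4d)$. By (2), $E\,\sigma(W)\le tp\,\sigma(V)\le\epsilon w$. So $\sigma(W)\le w$ with probability at least $1-\epsilon$.

Let $O^*$ be optimal. If sizes are unit and $w<1$, then $\sigma(W)\le w$ means $W=\emptyset$, and we take $O=O^*$. Otherwise every size is at most $w$. If $\sigma(O^*)\le S-w$, we again take $O=O^*$.

In the remaining case, split $O^*$ greedily into groups with sizes in $[w,2w)$ and a remainder of size below $w$. The number of groups exceeds $S/(2w)-1\ge d/\epsilon$. For each query, a witness of $O^*$ meets at most $d$ groups. Deleting a uniformly random group therefore loses at most $\epsilon\cdot OPT$ in expectation. Deleting the least harmful group gives the required $O$, with $\sigma(O)\le S-w$.

For part 2, suppose a set $X$ is split into $g$ parts, each of size at most $S/d$. A union of $d$ parts is feasible, and every witness of $X$ lies in such a union. Hence $F(X)\le g^d\cdot OPT$. Splitting $V$ into singletons gives the bound on $F(V)$.

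By merging parts until at most one has size at most $S/(2d)$, we can ensure $g\le1+y$, where $y=2d\,\sigma(X)/S$. Then $g^d\le d!\,e^{1+y}$. For $X=V(p)$, the inequality $e^x-1\le4x$ on $[0,2]$ gives

$$E\,e^y=\prod_{i\in V}\left(1+p\,(e^{2d\sigma(i)/S}-1)\right)\le e^{8dpD}\le e.\qquad∎$$

### 5.3 Selecting the Design

The number of tests needed depends on the unknown ratio $\mu=OPT/F(V)$. A smaller $\mu$ calls for more tests, but by Lemmas 4 and 5 it also makes the bound on the expected cost of a test proportionally smaller. So we fix only the total number of calls. Set

$$H=\frac3{\epsilon^2}\ln\frac{24(m+1)^{k+d}}{\epsilon^3},\qquad B=\left\lceil\frac{2e^2d!\,HK}{\epsilon}\right\rceil.$$

```
// Input:  workload, candidates V, budget, width d, accuracy ε
// Output: a feasible configuration
Obtain Cost(q,∅) and Cost(q,V) for every query q
Draw the sets W[l,j]; if W is infeasible, return ∅
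repeat
    Draw a new test and run Algorithm 1 on it
until B further calls have been made   // discard an unfinished run
Score(C) := the number of finished runs that returned a subset of C
return a feasible C ⊇ W of maximum Score
```
Algorithm 2: Selecting a design

**Theorem 1.** *Suppose every query has width $d$, and the budget is a cardinality or storage budget as defined in Section 3.2. Algorithm 2 makes at most*

$$2N+(d/\epsilon)^{O(d)}\,kD^d\log^4m$$

*calls. With probability at least $1-4\epsilon$, its output $C$ satisfies $F(C)\ge(1-4\epsilon)OPT$. If its last line attains only a fraction $\rho$ of the maximum score, the guarantee becomes $F(C)\ge(\rho-4\epsilon)OPT$.*

*Proof.* **Overhead:** We have $1/p\le8dtD/\epsilon^2$. Since $dD\le m$, we also have $L=O(\log(m/\epsilon))$. Hence $K\le(d/\epsilon)^{O(d)}D^d\log^3m$. Moreover, $H=O(\epsilon^{-2}(k\log m+\log(1/\epsilon)))$. This gives the stated bound on $2N+B$.

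**Accuracy:** For the analysis, continue the sequence of tests and runs indefinitely. Write $\mu_C=F(C)/F(V)$, put $n_0=\lceil H/\mu\rceil$, and take $O$ from Lemma 5. We show that each of four events has probability at least $1-\epsilon$.

(i) *The configuration $O\cup W$ is feasible.* This is Lemma 5.

(ii) *The first $n_0$ runs finish.* By (1), the average of $\theta(p)$ over tests is $E\,F(V(p))/F(V)$, which is at most $e^2d!\,\mu$. By Lemma 4, the expected cost of these runs is at most $n_0Ke^2d!\,\mu\le\epsilon B$. Apply Markov's inequality.

(iii) *Few runs miss $O$.* Say that a run *hits* if $O$ passes its test and the run returns a subset of $O$. Given the sets $W_{\ell,j}$, write the probability of a hit as $\mu_O-\nu$. Then $\nu\ge0$, and Lemma 4 gives $E\,\nu\le\epsilon^2\mu$. So $\nu\le\epsilon\mu$ with probability at least $1-\epsilon$.

(iv) *For every $n\ge n_0$, the following frequencies over the first $n$ runs are within $\epsilon\mu$ of their conditional means: the frequency of hits, and the frequency with which each feasible configuration passes.* Given the sets $W_{\ell,j}$, each frequency is an average of independent, identically distributed Bernoulli variables with mean at most $\mu$. By Bernstein's inequality, one frequency violates the condition for some $n\ge n_0$ with probability at most

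$$\sum_{n\ge n_0}2e^{-n\epsilon^2\mu/3}\ \le\ \frac{12}{\epsilon^2\mu}\,e^{-\epsilon^2H/3}.$$

There are at most $2(m+1)^k$ frequencies, and $\mu\ge m^{-d}$ by Lemma 5. The choice of $H$ makes the total at most $\epsilon$.

Assume all four events, and let $n\ge n_0$ be the number of finished runs. Then

$$\mathrm{Score}(O\cup W)/n\ \ge\ \mu_O-2\epsilon\mu\ \ge\ (1-3\epsilon)\mu.$$

The output $C$ contains $W$. By Lemma 4, it therefore passes every test counted in its score. Hence

$$\mu_C\ \ge\ \mathrm{Score}(C)/n-\epsilon\mu\ \ge\ \rho(1-3\epsilon)\mu-\epsilon\mu\ \ge\ (\rho-4\epsilon)\mu.\qquad∎$$

Apart from its last line, Algorithm 2 takes time polynomial in $N$, $m$ and $B$. The last line is an explicit integer program and makes no calls. To reach a target probability $\alpha$, repeat the algorithm $\lceil\log_2\frac1{1-\alpha}\rceil$ times, evaluate each output on the whole workload, and keep the best.

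## 6 Optimizers with Few Access-Path Requests

Theorem 1 allows every combination of $d$ structures to have an unrelated cost. Optimizers commonly have more structure. They request access paths for parts of a query [5] and combine the cheapest answers within plan templates [10, 15].

We say that a query *has $s$ requests* if

$$Cost(q,C)=\min_{\tau\subseteq\{1,\dots,s\},\ |\tau|\le d}\Big(\beta_\tau+\sum_{j\in\tau}a_j(C)\Big),\qquad a_j(C)=\min_{i\in C\cup\{\bot\}}c_j(i).\tag{3}$$

Here $\beta_\tau$ is the internal cost of template $\tau$, and $c_j(i)$ is the cost of serving request $j$ with structure $i$. The symbol $\bot$ stands for the base configuration. All these quantities depend on $q$ and lie in $[0,\infty]$, and $Cost(q,\emptyset)$ is finite. Such a query has width $d$. Its benefit need not be submodular, even for $s=2$. The algorithm knows only $s$ and $d$.

**Theorem 2.** *Suppose every query has the form (3), and the budget is as in Theorem 1. There is an algorithm that makes at most*

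$$2N+(d/\epsilon)^{O(sd)}\,kD\log^2m$$

*calls and, with probability at least $1-3\epsilon$, returns a feasible $C$ with $F(C)\ge OPT-6\epsilon F(V)$.*

For a cardinality budget, $kD=m$. Also, $F(V)$ is at most the original workload cost, so the error is $O(\epsilon)$ in the usual measure of fractional improvement. Section 6.1 builds a model of a single query, and Section 6.2 uses these models to prove the theorem.

### 6.1 Modeling One Query

In this section let $W=V(p)$, with $p$ as in (2). Part 1 of Lemma 5 still holds for this smaller set. Fix a query with $\Delta=f_q(V)>0$, and put

$$g(C)=f_q(W\cup C)/\Delta,\qquad\gamma=\epsilon/(3d).$$

The function $g$ has width $d$ and takes values in $[0,1]$. We write $Y+i$ for $Y\cup\{i\}$.

**Few structures matter:** Call $i$ *live* if $c_j(i)<a_j(W)$ for some $j$, and let $I$ be the set of live structures. Then $g(C)=g(C\cap I)$. When structures are sorted by $c_j$, those that are live through request $j$ precede the first member of $W$. Hence $E|I|\le s/p$.

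It follows that, for any set $Y$, all the values $g(Y+i)$ can be found with $O((|I|+1)\log m)$ calls. Bisect $V$ recursively, and stop at a part $X$ when $g(Y\cup X)=g(Y)$. In that case $g(Y+i)=g(Y)$ for all $i\in X$. Any part that is split further contains a live structure.

**Structures have few types:** Ignore requests with $a_j(V)=\infty$. Capping each $c_j(i)$ at $a_j(V)+\Delta$ does not change (3). Indeed, a template that uses a capped value costs at least $Cost(q,V)+\Delta=Cost(q,\emptyset)$.

The capped values for request $j$ lie in an interval of length $\Delta$. Define the *type* of $i$ by rounding its $s$ capped values to a grid of spacing $\gamma\Delta/d$. There are at most $T=(3d^2/\epsilon+1)^s$ types. Since a template uses at most $d$ requests,

$$|g(Y+i)-g(Y+i')|\le\gamma\quad\text{for all }Y\text{, whenever }i\text{ and }i'\text{ have the same type.}\tag{4}$$

Types are used only in the analysis.

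**The model:** We keep a list of sets $Y$, called *contexts*, which is initially empty. For each context we know all the values $g(Y+i)$. Two structures are *close* if their values differ by at most $\gamma$ on every context.

Choose a maximal set of *representatives*, no two of which are close. By (4), there are at most $T$ of them. Map each $i$ to a close representative $\pi(i)$, with each representative mapped to itself. The model is

$$\hat g(C)=g(\pi(C)).$$

Since $g$ has width $d$, the model is determined by at most $(T+1)^d$ calls, on the sets of at most $d$ representatives. A *mismatch* is a configuration $C$ with $|g(C)-\hat g(C)|>\epsilon$.

**Lemma 6.** *From any mismatch we can obtain a new context with $O(d\log m)$ calls. If the model is rebuilt after each such update, there are at most $T^2$ updates in total.*

*Proof.* We first find $P\subseteq C$ with $|P|\le d$ and $|g(P)-g(\pi(P))|>\epsilon$. If $g(C)>\hat g(C)+\epsilon$, use Shrink to find a witness $P$ of $C$. Otherwise, take a witness of $\pi(C)$, and let $P$ contain one preimage in $C$ of each of its elements. In both cases monotonicity gives the inequality.

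Now replace the elements of $P$ by their representatives, one at a time. Some step changes $g$ by more than $\epsilon/d=3\gamma$. That step gives a set $Y$ and a structure $i$ with

$$|g(Y+i)-g(Y+\pi(i))|>3\gamma.$$

Add $Y$ to the list. Before this update, $i$ and $\pi(i)$ were close. After it, by (4), no structure with the type of $i$ is close to any structure with the type of $\pi(i)$. So each pair of types causes at most one update. ∎

**Checking the model:** Whenever the model is built or rebuilt, we evaluate $g(\pi^{-1}(A))$ for every set $A$ of at most $d$ representatives. If one of these configurations is a mismatch, we update and check again. When none is, the model satisfies

$$g(C)\le\hat g(C)+\epsilon\quad\text{for all }C\subseteq V.\tag{5}$$

To see this, let $P$ be a witness of $C$ and $A=\pi(P)$. Then

$$g(C)=g(P)\le g(\pi^{-1}(A))\le g(A)+\epsilon\le\hat g(C)+\epsilon.$$

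The model may still overestimate $g$. We correct such errors only when they affect the selection.

### 6.2 Selecting the Design

*Proof of Theorem 2.* After the initial $2N$ calls, draw $n=\lceil\epsilon^{-2}\ln(2(m+1)^k/\epsilon)\rceil$ queries $q_1,\dots,q_n$ independently, with probabilities $f_q(V)/F(V)$. Put

$$G(C)=\frac1n\sum_{l=1}^n\frac{f_{q_l}(C)}{f_{q_l}(V)}.$$

By Hoeffding's inequality, with probability at least $1-\epsilon$ we have $|G(C)-F(C)/F(V)|\le\epsilon$ for every feasible $C$.

Draw $W$, and return $\emptyset$ if it is infeasible. Otherwise build and check a model for each sampled query, and let $\hat G$ be the average of the models. Then proceed in rounds:

1. Choose a feasible $C\supseteq W$ that maximizes $\hat G(C)$. This takes no calls.
2. Evaluate $C$ on the $n$ sampled queries.
3. If $C$ is a mismatch for fewer than $\epsilon n$ of them, return $C$. Otherwise update and check each affected model.

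**Accuracy:** With probability at least $1-\epsilon$, the configuration $O\cup W$ of Lemma 5 is feasible. On configurations containing $W$, the function $G$ is the average of the functions $g$. The stopping rule, the choice of $C$, and (5) give in turn

$$G(C)\ \ge\ \hat G(C)-2\epsilon\ \ge\ \hat G(O\cup W)-2\epsilon\ \ge\ G(O\cup W)-3\epsilon.$$

Hence $F(C)\ge F(O)-5\epsilon F(V)\ge OPT-6\epsilon F(V)$.

**Overhead:** By Lemma 6 there are at most $nT^2$ updates, and so at most $T^2/\epsilon+1$ rounds. The expected number of calls after the first $2N$ is

$$O\Big(nT^2\big((s/p+d)\log m+(T+1)^d+1/\epsilon\big)\Big)\ \le\ (d/\epsilon)^{O(sd)}\,kD\log^2m.$$

Stop and return $\emptyset$ if the number of these calls reaches $1/\epsilon$ times this bound. This adds at most $\epsilon$ to the failure probability. ∎

## 7 Lower Bounds

We now show that the call counts above cannot be substantially reduced. In this section each call may also return an optimal plan, with ties broken in a fixed order.

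**Theorem 3.** *Consider a cardinality budget with $d\le k\le m/2$, and let $0<\rho<1$. Suppose an algorithm makes at most $Q$ calls and, on every workload of $N$ queries of width $d$, returns a feasible $C$ with $F(C)\ge\rho\cdot OPT$ with probability at least $2/3$.*

1. *We have $Q\ge N/6$. If the algorithm makes calls only on feasible configurations, then $Q\ge N(m/k)^d/6$.*
2. *If $N\ge\lceil4/\rho\rceil^dk$, then $Q=\Omega(N+k(m/k)^d)$, with a constant depending only on $\rho$ and $d$.*
3. *If $\rho=1-\epsilon$ with $d/k\le\epsilon\le1/5$, and $N\ge2^dk$, then, with an absolute constant,*
$$Q=\Omega\left(\frac{\epsilon k}{d}\Big(\frac{m}{20\epsilon k}\Big)^d\right).$$

*These bounds hold even if the guarantee is required only on workloads with $OPT=F(V)$.*

Part 2 matches Theorem 1 up to logarithmic factors. Part 3 shows that a factor $(1/\epsilon)^{d-1}$ is unavoidable in the stated range. Since $OPT=F(V)$, the bounds also apply to additive error. For $d=1$, every query in our constructions has a single request, so part 2 gives $\Omega(N+m)$ and matches Theorem 2 as well.

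### 7.1 Hiding One Plan

*Proof of part 1.* Choose a query $q^*$ and a $d$-element set $P$ uniformly at random. Give $q^*$ benefit 1 on supersets of $P$, and make all other benefits zero. All queries have the same base cost.

The algorithm behaves as on the all-zero workload until it submits $q^*$ with a superset of $P$. A fixed feasible configuration contains $P$ with probability at most $(k/m)^d\le1/2$. The success probability is therefore at most $Q/N+1/2$. If all calls are on feasible configurations, it is at most $Q(k/m)^d/N+1/2$. Both claims follow. ∎

### 7.2 Hiding Shared Plans

For the other two parts we hide plans that help many queries among plans that help only one.

**The workload:** Let $a$, $b$ and $h$ be positive integers, and put $A=a^d$ and $M=h^d$. Form $b$ disjoint *blocks* of structures, each consisting of $d$ groups of size $h$. A *tuple* takes one structure from each group of a block, so a block has $M$ tuples.

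Give every tuple an independent uniform color in $\{1,\dots,A\}$. In each block, independently, mark one uniformly random tuple as *shared*. A block has one query for each color. This query has benefit $d/A$ if the configuration contains a tuple of that block that has its color or is shared. Otherwise its benefit is zero. Any remaining queries and structures have no effect on costs.

Each block contributes at most $d$ to $F$, and its shared tuple attains this value. Say that $C$ *solves* a block if it contains the shared tuple and fewer than $ad$ structures of the block. We claim that

$$\text{an unsolved block in which }C\text{ has }x\text{ structures contributes at most }x/a.\tag{6}$$

If $x\ge ad$, this follows from the bound $d$. Otherwise $C$ contains at most $(x/d)^d$ tuples of the block, and none of them is shared. The contribution is then at most $(d/A)(x/d)^d=d\,(x/(ad))^d\le x/a$.

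**Lemma 7.** *Suppose an algorithm makes at most $Q$ calls, and its output solves at least $\kappa b$ blocks with probability at least $2/3$. Then*

$$Q+b\ \ge\ \frac{\kappa^2bM}{36A}.$$

*Proof.* To *probe* a tuple is to reveal its color and whether it is shared. Answer a call to a query of a block by scanning, in a fixed order, the tuples of that block inside the configuration. Probe each tuple not probed before, and stop at the first tuple that serves the query. This determines both the cost and the plan.

A newly probed tuple has the query's color with probability $1/A$, whatever the history. So a call makes at most $A$ new probes in expectation. At the end, in each block where the output has fewer than $ad$ structures, probe all tuples inside the output. This takes at most $A$ probes per block. The expected total is at most $A(Q+b)$, and the shared tuple of every solved block has been probed.

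Until a block's shared tuple is found, it is uniform among the block's unprobed tuples. It is therefore found within the block's first $\kappa M/6$ probes with probability at most $\kappa/6$. By Markov's inequality, this happens in $\kappa b/2$ or more blocks with probability at most $1/3$.

Consequently, with probability at least $1/3$, at least $\kappa b/2$ blocks each receive more than $\kappa M/6$ probes. The expected number of probes is thus at least $\kappa^2bM/36$. ∎

In both applications below $N\ge b$, so part 1 gives $b\le6Q$. Lemma 7 then yields

$$Q\ \ge\ \frac{\kappa^2bM}{252A}.\tag{7}$$

*Proof of part 2.* Take $a=\lceil4/\rho\rceil$, $b=\lfloor k/d\rfloor$ and $h=\lfloor m/k\rfloor$. The shared tuples together are feasible, so $OPT=F(V)=bd\ge k/2$. By (6), a feasible $C$ that solves $j$ blocks satisfies

$$F(C)\le jd+k/a\le jd+\rho bd/2.$$

Success therefore requires $j\ge\rho b/2$. Apply (7) with $\kappa=\rho/2$, and combine the result with part 1. ∎

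*Proof of part 3.* Take $a=2$ and $b=\lceil4\epsilon k/d\rceil$, so that $bd\le5\epsilon k\le k$. Set aside $k-bd$ structures, each of which gives benefit 1 to a query of its own. Form the blocks from the remaining structures, with

$$h=\left\lfloor\frac{m-k+bd}{bd}\right\rfloor\ge\frac{m}{10\epsilon k}.$$

This uses at most $2^dk$ queries, and $OPT=F(V)=k$.

Suppose a feasible $C$ contains $u\le k-bd$ of the structures set aside and solves $j$ blocks. By (6),

$$F(C)\ \le\ u+jd+\frac{k-u-jd}{2}\ \le\ k-\frac{(b-j)d}{2}.$$

Success requires $(b-j)d/2\le\epsilon k\le bd/4$, that is, $j\ge b/2$. Apply (7) with $\kappa=1/2$. ∎

## 8 Conclusion and Outlook

For monotone optimizers with a fixed plan width $d$, and for fixed accuracy, choosing a near-optimal set of $k$ structures takes $N+k(m/k)^d$ what-if calls up to logarithmic factors. This holds for $d\le k\le m/2$ and $N$ above a constant multiple of $k$. The workload size contributes only two calls per query, however skewed the costs are and however the indexes interact. With a bounded number of access-path requests per query and an additive error, the bound falls to $N+m$, again up to logarithmic factors. Both savings require calls on configurations that exceed the budget.

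Several questions remain open. The logarithmic gaps are not closed, and we do not know the best bound for relative error in the model of Section 6. Our objective does not subtract the maintenance cost of updates. Finally, the constants grow quickly with $d$ and $s$, and we have not evaluated the algorithms experimentally.
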